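# UNIFORM NORMAL LIMITS AND ADAPTIVE AUTOREGRESSIVE PEAK ESTIMATION FOR SPECTRAL DENSITIES

Claude

*Autonomous unpublished manuscript*

The location of a spectral peak is estimated by maximizing the spectral density of a least squares autoregression of growing order. The series is a stationary linear process whose i.i.d. innovations have four moments. Its spectral density is the product of an unknown positive factor of Sobolev smoothness $s>3$ and an autoregressive factor of bounded degree. The roots of the latter may be arbitrarily close to the unit circle, provided they are resolved at scale $1/n$. For a nondegenerate interior peak that dominates a given band, the ordinary $t$-statistic of an undersmoothed fit is asymptotically standard normal, uniformly in the width $w>0$ of the peak. The minimax rate on the full band is $(w/n)^{1/2}+w^2n^{-(2s-3)/(4s)}$, and one order attains it for all $w$. A data-dependent order loses at most a factor of order $(\log\log n)^{1/2}$. For isolated peaks of Gaussian series with $1/n\ll w\le n^{-1/(2s)}(\log n)^{-2}$, it is as efficient as if everything but the frequency were known. Order choice by AIC can lose a power of $n$.

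*Key words and phrases.* Autoregressive approximation, efficiency, minimax rate, near unit roots, order choice, peak frequency, uniform inference.

## 1. Introduction

There are two classical ways to find the dominant frequency of a stationary series. One fits an autoregression and maximizes its spectral density [Newton and Pagano (1983); Ensor and Newton (1988)]. The other maximizes a smoothed periodogram. Müller and Prewitt (1992) gave the second method a data-dependent bandwidth that is asymptotically as good as the best one. In their simulations it often beat autoregressions selected by AIC. Their notion of efficiency compares bandwidths for a given kernel. It leaves open how well a peak can be located by any method, and whether either method reaches that limit.

Asymptotics for one fixed spectral density give an incomplete answer, because they make the width $w$ of the peak infinitely larger than the frequency resolution $1/n$. The first simulation model of Müller and Prewitt has $nw\approx5$. A theory that covers such cycles together with broad peaks should be uniform in $w$.

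This paper gives such a theory for the class described in Section 2. The spectral density has finitely many resonances, resolved at scale $1/n$, on an unknown background of smoothness $s>3$, and the peak is nondegenerate and dominates a given band. We show that a least squares autoregression of order $p$, with $n^{1/(2s)}\ll p\ll n^{1/6}$, locates the peak with squared error of order

$$(w+w^4p^3)/n .$$

Its textbook confidence interval has the correct limiting coverage uniformly over all $w>0$. One limit theorem thus covers nonparametric rates such as $n^{-2/7}$, the rate $n^{-1/2}$, the rate $n^{-1}$ of nearly unstable cycles, and still faster rates. With $p$ of order $n^{1/(2s)}$, the estimator is rate minimax at every width. We also give an order choice that requires neither $s$ nor $w$, and show that both procedures compared by Müller and Prewitt can fall short of the minimax bound.

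Autoregressive spectral estimates of growing order were analyzed by Berk (1974) for a fixed density bounded away from zero and infinity. Least squares with roots on or near the unit circle was treated for fixed order by Chan and Wei (1988) and van der Meer, Pap and van Zuijlen (1999). The limits there are generally not normal, and uniform inference on the size of a root needs special methods [Mikusheva (2007)]. The location of a fractional pole, which is a different model, was studied by Giraitis, Hidalgo and Robinson (2001) and Hidalgo (2005). For another model of a sharpening peak, Kreiss, Maouris and Paparoditis (2025) obtained rates between $n^{-1/2}$ and $n^{-2/3}$ for an AR(2) fit and left its limit distribution open. We know of no earlier limit theorem for the autoregressive peak estimator that is uniform in the width.

Three ideas are borrowed. The studentized frequency estimator of a complex Ornstein–Uhlenbeck process is exactly normal, a fact that goes back to Arató, Kolmogorov and Sinai (1962). Orthonormal rational functions are used in system identification to compute variances for a fixed system [Ninness and Hjalmarsson (2004)]; here they control the sample design matrix uniformly in the roots. Our order choice modifies the method of Lepski (1990), which Klemelä (2005) applied to the mode of a density.

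Section 2 states the assumptions and the main result. Minimax rates and efficiency are treated in Section 3, and order choice in Section 4. Section 5 contains the comparisons with AIC and with the smoothed periodogram. The proofs are in Section 6.

## 2. Main result

Fix an integer $d\ge2$, constants $s>3$ and $A>1$, and a sequence $\Delta_n\to0$ with $n\Delta_n\to\infty$, however slowly. Let $I\subset[0,\pi]$ be a given closed interval, the search band, which may depend on $n$. In a function of $z$, a frequency argument $\lambda$ stands for $z=e^{-i\lambda}$. Primes denote derivatives in $\lambda$, and $B$ is the backshift operator.

Let $X_t$ be the stationary solution of $a(B)X_t=e_t$, where

$$a=\phi b,\qquad \phi(z)=\prod_{j=1}^d(1-\alpha_jz),\qquad b(z)=1+\sum_{k\ge1}b_kz^k ,$$

and $\phi$ and $b$ have real coefficients. The spectral density is $f=\sigma^2/(2\pi|a|^2)$. We assume the following.

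**(F1)** The $e_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and $Ee_t^4\le A\sigma^4$. All $|\alpha_j|<1$. Moreover $\sum k^{2s}b_k^2\le A$, and $|b(z)|\ge1/A$ for $|z|\le1$.

**(F2)** Put $w=1-|\alpha_1|$. The peak frequency $\theta\in I\cap[1/A,\pi-1/A]$ is at distance at least $w/A+\Delta_n$ from the endpoints of $I$. It satisfies $|e^{i\theta}-\alpha_1|\le Aw$, $\min_j|e^{i\theta}-\alpha_j|\ge w/A$ and

$$\frac{f(\theta)}{f(\lambda)}\ge1+\frac{\min\{(\lambda-\theta)^2,\ w^2+\Delta_n^2\}}{Aw^2},\qquad\lambda\in I .$$

**(F3)** $|1-\alpha_j\bar\alpha_k|\ge\Delta_n$ for $j\ne k$, and $|e^{i\lambda}-\alpha_j|\ge\Delta_n$ for $j\ge2$ and $\lambda\in I$.

Let $\mathcal F_n$ be the class of these models, and $\mathcal F_n(w)$ the subclass with a given $w\in(0,1]$.

Condition (F2) says that the peak is quadratic, has width of order $w$ and dominates the band. No lower bound is placed on $w$. A broad peak due to $b$ alone is covered by taking $\alpha_1=0$.

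Condition (F3) is a resolution condition. It holds automatically if all $1-|\alpha_j|\ge\Delta_n$, and the roots may then be multiple or clustered in any way. Roots closer to the circle must be separated from each other and, except for $\alpha_1$, from the band. Unresolved clusters and exact unit roots are not treated here.

Let $\bar p$ be a power of two with $n^{1/6}/\log n\le\bar p=o(n^{1/6})$. We observe $X_{1-\bar p},\dots,X_n$. For $p\le\bar p$, let $\hat a(z)=1+\sum_{k=1}^p\hat a_kz^k$ minimize $\sum_{t=1}^n\{\hat a(B)X_t\}^2$ over real coefficients, and let $n\hat\sigma_p^2$ be the minimum. The peak estimator $\hat\theta_p$ is the smallest minimizer of $G(\lambda)=|\hat a(\lambda)|^2$ on $I$.

Its standard error is the one given by the delta method. With $x_t=(X_{t-1},\dots,X_{t-p})^T$,

$$\mathrm{se}_p^2=\hat\sigma_p^2\,D^T\Big(\sum_{t=1}^nx_tx_t^T\Big)^{-1}D,\qquad D_k=-\frac{2\{\operatorname{Re}(\overline{\hat a(\lambda)}\,e^{-ik\lambda})\}'}{G''(\lambda)}\bigg|_{\lambda=\hat\theta_p}.\tag{2.1}$$

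Statistics that are undefined are set equal to 1.

**THEOREM 2.1.** *Let $p=p_n\le\bar p$, and put $V=(w+w^4p^3)/n$.*

*(i) If $n^{1/(2s)}/p$ is bounded, then $(\hat\theta_p-\theta)^2/V$, $\mathrm{se}_p^2/V$ and $V/\mathrm{se}_p^2$ are $O_P(1)$, uniformly over $\mathcal F_n$.*

*(ii) If $n^{1/(2s)}/p\to0$, then*

$$\sup_{\mathcal F_n}\ \sup_x\ \Big|P\Big(\frac{\hat\theta_p-\theta}{\mathrm{se}_p}\le x\Big)-\Phi(x)\Big|\to0 .\tag{2.2}$$

Thus $\hat\theta_p\pm1.96\,\mathrm{se}_p$ is a uniformly valid asymptotic 95% interval. The user does not have to decide whether the cycle is nearly unstable.

## 3. Minimax and efficient frequency peak estimation

Define

$$\rho_n(w)=(w/n)^{1/2}+w^2n^{-(2s-3)/(4s)} .$$

**THEOREM 3.1.** *If $p\asymp n^{1/(2s)}$, then $\hat\theta_p-\theta=O_P(\rho_n(w))$ uniformly over $\mathcal F_n$. Conversely, let $I=[0,\pi]$ and let $A$ be sufficiently large. There is $c>0$ such that, for all large $n$, all $w\in(0,1]$ and every estimator $T$,*

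$$\sup_{\mathcal F_n(w)}P\big(|T-\theta|\ge c\rho_n(w)\big)\ge1/4 .$$

The lower bound allows $T$ to depend on $w$. The order in the upper bound does not depend on $w$, so the autoregression adapts to the width by itself.

The two terms of $\rho_n$ balance at $w=n^{-1/(2s)}$. For narrower peaks the unknown background has no effect on the rate. To describe the constant, call the peaks of a sequence of models *isolated* if

$$w\big/\min_{j\ge2}|e^{i\theta}-\alpha_j|\to0 .$$

By (F3), this is automatic when $nw$ is bounded.

Let $W$ be a complex Brownian motion with $E|W(1)|^2=1$. For $0\le\mu<\infty$, let

$$dZ=-\mu Z\,dx+(2\mu)^{1/2}dW,\qquad J_\mu=\int_0^1|Z(x)|^2dx,\tag{3.1}$$

where $Z(0)$ is standard complex normal and independent of $W$. Put $J_\infty=1$. Let $U$ be a real standard normal variable independent of $J_\mu$.

**THEOREM 3.2.** *Consider models in $\mathcal F_n$ with isolated peaks and $nw\to\mu\in[0,\infty]$. If $p\le\bar p$, $n^{1/(2s)}/p\to0$ and $pw\to0$, then*

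$$(n/w)^{1/2}(\hat\theta_p-\theta)\to_{\mathscr D}J_\mu^{-1/2}U .\tag{3.2}$$

*If $\mu=\infty$ and the innovations are Gaussian, the limit $\mathcal N(0,1)$ attains the local asymptotic minimax bound, for bounded symmetric bowl-shaped losses, of the submodel in which only the argument of $\alpha_1$ and of its conjugate is unknown.*

## 4. Efficient order choice

We choose among the orders $2,4,8,\dots,\bar p$. Estimate the width from the fit of order $\bar p$ by

$$\hat w=\{2G(\hat\theta_{\bar p})/G''(\hat\theta_{\bar p})\}^{1/2}.$$

Orders much smaller than $1/w$ do not increase the variance to first order, so there is no reason to go far below $1/w$. Let $\underline p$ be the largest candidate not exceeding $\max\{2,1/(\hat w\log n)\}$. Let $\hat p$ be the smallest candidate $p\ge\underline p$ such that

$$|\hat\theta_p-\hat\theta_q|\le5(\log\log n)^{1/2}\,\mathrm{se}_q\quad\text{for all candidates }q>p .\tag{4.1}$$

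This rule does not involve $d$, $s$, $A$, $\Delta_n$ or $w$.

**THEOREM 4.1.** *(i) Uniformly over $\mathcal F_n$,*

$$\hat\theta_{\hat p}-\theta=O_P\big((\log\log n)^{1/2}\rho_n(w)\big).$$

*(ii) On the subclass with $w\le n^{-1/(2s)}(\log n)^{-2}$, we have $\hat\theta_{\hat p}-\theta=O_P((w/n)^{1/2})$ uniformly, and (2.2) holds with $\hat p$ in place of $p$. For isolated peaks in this subclass with $nw\to\mu$, so does (3.2).*

Part (ii) is adaptivity in the sense of Müller and Prewitt: the data-dependent choice has the limit law of an optimal choice. In the Gaussian case of Theorem 3.2, that choice is optimal among all estimators. For broader peaks we make no claim about the coverage of the interval based on $\hat p$.

## 5. Comparison with the classical procedures

The criterion of Akaike (1973) is asymptotically optimal for integrated spectral error under the conditions of Shibata (1981). It is not optimal for the peak. Many coefficients, each too small to be worth including, can together move the peak.

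**THEOREM 5.1.** *Let $I=[0,\pi]$, let $A$ be sufficiently large, and let $\tilde p$ minimize $n\log\hat\sigma_p^2+2p$ over $2\le p\le\bar p$. There are $c>0$ and a sequence of Gaussian models in $\mathcal F_n(1/4)$ for which*

$$P\big(|\hat\theta_{\tilde p}-\theta|\ge c\,n^{-(2s-3)/(4s+2)}/\log n\big)\to1\qquad\text{and}\qquad|\hat\theta_{\tilde p}-\theta|/\mathrm{se}_{\tilde p}\to_P\infty .$$

The smoothed periodogram loses through its dependence on the width. Consider a Gaussian AR(2) process with $\alpha_{1,2}=re^{\pm i\omega}$, $r=1-w\ge3/4$ and $|\omega-\pi/2|\le1/2$. Then

$$|\phi(\lambda)|^2=4r^2(\cos\lambda-\cos\theta_0)^2+(1-r^2)^2\sin^2\omega,\qquad\cos\theta_0=\frac{1+r^2}{2r}\cos\omega ,\tag{5.1}$$

and $\theta=\theta_0$. Take a kernel of even order $k$ and the optimal bandwidth. By formula (3.6) of Müller and Prewitt (1992), the asymptotic root mean squared error of the kernel peak estimator is a constant times

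$$|f^{(k+1)}(\theta)/f''(\theta)|^{3/(2k+3)}\ |f(\theta)/f''(\theta)|^{2k/(2k+3)}\ n^{-k/(2k+3)} .\tag{5.2}$$

By (5.1), $f(\theta+u)=f(\theta)/(1+x^2/\tilde w^2)$, where $x=u+\frac12u^2\cot\theta+O(u^3)$ and $\tilde w\sim w$ as $w\to0$. Fix $\omega\ne\pi/2$. Expanding the geometric series gives $|f''(\theta)|\asymp w^{-2}f(\theta)$ and $|f^{(k+1)}(\theta)|\asymp w^{-k}f(\theta)$ for small $w$. Hence (5.2) has order $w^{(k+6)/(2k+3)}n^{-k/(2k+3)}$.

The smoothness that corresponds to this power of $n$ is $s=k+3/2$. For fixed $w$ and large $n$, the minimax rate over that entire class is $w^2n^{-k/(2k+3)}$. So when $n\to\infty$ first and then $w\to0$, the optimally smoothed periodogram is worse by the unbounded factor $w^{-3k/(2k+3)}$.

## 6. Auxiliary results and proofs

By scale invariance we take $\sigma=1$. Constants $c,C>0$ depend only on $d$, $s$ and $A$. Put $\alpha_j=0$ for $j>d$, and $w_j=1-|\alpha_j|$.

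To prove a uniform statement, it suffices to prove it along a subsequence of an arbitrary sequence of models. We may therefore assume that, for each $j\le d$, $nw_j$ converges in $[0,\infty]$ and $\alpha_j$ is either always real or never real. Call $j$ *narrow* if the limit is finite.

For a power series $h$ with square summable coefficients, write $h_t=h(B)e_t$. Define

$$\langle h,g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}h\bar g\,d\lambda=Eh_t\bar g_t,\qquad\langle h,g\rangle_n=\frac1n\sum_{t=1}^nh_t\bar g_t,$$

with norms $\|\cdot\|$ and $\|\cdot\|_n$. Let $H_p$ consist of the functions $h=q/a$, where $q$ is a complex polynomial of degree at most $p$ without constant term. Then $h_t=q(B)X_t$, so $H_p$ represents the regressors. Call $h$ *real* if $q$ has real coefficients. Definition (2.1) is equivalent to

$$n\,\mathrm{se}_p^2=\hat\sigma_p^2\sup_{h\in H_p\text{ real}}\frac{\hat\ell(h)^2}{\|h\|_n^2},\qquad\hat\ell(h)=-\frac{2\{\operatorname{Re}(\bar{\hat a}\,ah)\}'}{G''}(\hat\theta_p).\tag{6.1}$$

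We use the orthonormal Takenaka–Malmquist functions

$$m_j(z)=\frac{(1-|\alpha_j|^2)^{1/2}}{1-\alpha_jz}\prod_{i<j}\Lambda_i(z),\qquad\Lambda_i(z)=\frac{z-\bar\alpha_i}{1-\alpha_iz}.$$

On the circle, $|m_j|^2$ is the Poisson kernel at $\bar\alpha_j$. For $p\ge d$, the functions $g_j=zm_j/b$, $j\le p$, form a basis of $H_p$. Their Gram matrix $\Gamma=(\langle g_j,g_k\rangle)_{j,k\le\bar p}$ has eigenvalues in $[c,C]$.

Let $\delta=\delta(\lambda)=\min_{j\le d}|e^{i\lambda}-\alpha_j|$, which is even in $\lambda$. Differentiating the products gives, for $\nu=0,1,2$,

$$\begin{aligned}&|g_j|^2\le\frac{Cw_j}{|e^{i\lambda}-\alpha_j|^2}\le C\min\Big(\frac{w_j}{\delta^2},\frac1\delta,\frac1{w_j}\Big),\quad|g_j^{(\nu)}|\le C|g_j|\delta^{-\nu}&&(j\le d),\\&|g_j^{(\nu)}|\le C(p+\delta^{-1})^\nu&&(d<j\le p).\end{aligned}\tag{6.2}$$

By the Cauchy–Schwarz inequality,

$$|h^{(\nu)}|\le C(p+\delta^{-1})^{\nu+1/2}\|h\|,\qquad h\in H_p .\tag{6.3}$$

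We first study the sample Gram matrix $\hat\Gamma=(\langle g_j,g_k\rangle_n)_{j,k\le\bar p}$. Put $\Omega=\hat\Gamma-\Gamma$.

**LEMMA 6.1.** *For all $j$ and $k$,*

$$\sum_{l\ne j}|\Gamma_{jl}|^2\le Cw_j,\qquad E|\Omega_{jk}|^2\le\frac{C}{n|1-\alpha_j\bar\alpha_k|}\le\frac C{n\max(w_j,w_k)} .$$

PROOF. By Bessel's inequality, the first sum is at most $\|m_j(|b|^{-2}-|b(\bar\alpha_j)|^{-2})\|^2$. Since $b$ is Lipschitz on the closed disc, this is at most $C\|m_j(z-\bar\alpha_j)\|^2\le Cw_j$.

Next write $\hat\Gamma_{jk}=\sum Q_{uv}e_ue_v$. Its variance is at most $C\sum|Q_{uv}|^2$, and by Parseval's identity

$$\sum|Q_{uv}|^2=\frac1{4\pi^2}\iint|g_j(\lambda)|^2|g_k(\lambda')|^2\Big|\frac1n\sum_{t=1}^ne^{it(\lambda-\lambda')}\Big|^2d\lambda\,d\lambda' .$$

Bound $|g_j|^2$ and $|g_k|^2$ by multiples of the Poisson kernels. With $x=\alpha_j\bar\alpha_k$, the resulting integral is

$$n^{-2}\Big(n+2\operatorname{Re}\sum_{t=1}^{n-1}\sum_{l=1}^tx^l\Big)\le\frac C{n|1-x|}.\qquad\square$$

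By (F3), only the narrow diagonal entries of $\hat\Gamma$ can remain random in the limit.

**LEMMA 6.2.** *Let $j$ be narrow, $nw_j\to\mu$ and $\omega=\arg\alpha_j$. Put*

$$\chi=e^{-i\omega}b(\bar\alpha_j)^{-1}\prod_{i<j}\Lambda_i(\bar\alpha_j),\qquad y=g_j/\chi .$$

*Then $|\chi|\asymp1$, and $\|y\|_n^2$ has an almost surely positive limit in distribution. If $\alpha_j$ is not real, then $n^{-1}\sum y_t^2\to_P0$ and*

$$\Big(\|y\|_n^2,\ (2/n)^{1/2}\sum_{t=1}^ne_t\operatorname{Im}y_t\Big)\to_{\mathscr D}(J_\mu,\ J_\mu^{1/2}U).$$

PROOF. For $i<j$, the Poisson formula and (F3) give

$$\|m_j\{\Lambda_i-\Lambda_i(\bar\alpha_j)\}\|^2=1-|\Lambda_i(\bar\alpha_j)|^2=\frac{(1-|\alpha_i|^2)(1-|\alpha_j|^2)}{|1-\alpha_i\bar\alpha_j|^2}\le\frac{4w_j}{\Delta_n}\to0 .$$

Also $\|m_j\{1/b-1/b(\bar\alpha_j)\}\|^2\le Cw_j$. Thus $|\chi|\asymp1$, and $E|y_t-e^{i\omega t}Z_t|^2\to0$ uniformly in $t$, where

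$$Z_t=(1-|\alpha_j|^2)^{1/2}\sum_{u<t}|\alpha_j|^{t-1-u}e^{-i\omega u}e_u .$$

Both sequences are predictable, so $y_t$ may be replaced by $e^{i\omega t}Z_t$ in all the sums.

Suppose $\alpha_j$ is not real. Applying (F3) to $\alpha_j$ and its conjugate gives $n|\sin\omega|\to\infty$ and $EZ_1^2\to0$. By the Lyapunov and martingale functional central limit theorems, $Z_1$ and $n^{-1/2}\sum_{t\le nx}e^{-i\omega t}e_t$ converge jointly to $Z(0)$ and $W$. Summation by parts shows that $Z_{\lfloor nx\rfloor+1}$ converges jointly with them to the process (3.1). Since the limit is continuous, $n^{-1}\sum e^{2i\omega t}Z_t^2\to_P0$.

The integrators are martingales with bounded variance, so the stochastic integrals converge as well [Kurtz and Protter (1991), Theorem 2.2]:

$$\Big(\|y\|_n^2,\ n^{-1/2}\sum e_t\bar y_t\Big)\to_{\mathscr D}\Big(J_\mu,\int_0^1\bar Z\,dW\Big).$$

By Lévy's characterization, $\tilde W=\int(\bar Z/|Z|)\,dW$ is a complex Brownian motion. Itô's formula gives

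$$d|Z|^2=2\mu(1-|Z|^2)\,dx+2(2\mu)^{1/2}|Z|\,d\operatorname{Re}\tilde W .$$

This equation has a unique strong solution [Yamada and Watanabe (1971)]. Hence $|Z|$ is independent of $\operatorname{Im}\tilde W$. Given $|Z|$, the variable $\operatorname{Im}\int\bar Z\,dW=\int|Z|\,d\operatorname{Im}\tilde W$ is therefore $\mathcal N(0,J_\mu/2)$.

If $\alpha_j$ is real, the same approximation leads to a real stationary Ornstein–Uhlenbeck process with unit variance. Its integrated square is again almost surely positive. □

Now fix $p_0\le\bar p$ with $\beta=n^{1/2}p_0^{-s}=O(1)$. In Lemmas 6.3–6.6, $p$ ranges over those of $p_0,2p_0,4p_0,\dots$ that do not exceed $\bar p$, and *all $O_P$ and $o_P$ terms are uniform in these $p$*.

Let $b^*$ be the Taylor polynomial of $b$ of degree $p-d$. By (F1), $|(b^*-b)^{(\nu)}|\le Cp^{\nu+1/2-s}$ for $\nu\le2$. Moreover $\phi(B)b^*(B)X_t=e_t+R_t$ with $ER_t^2\le Cp^{-2s}$. Summing over $p$ gives $\sum_tR_t^2=O_P(\beta^2)$. Put

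$$\hat h=\frac{\hat a-\phi b^*}a=n^{-1/2}\sum_{j\le p}\eta_jg_j,\qquad v=\frac{\hat a}a-1,\qquad\xi_j=n^{-1/2}\sum_te_t\bar g_{j,t}.$$

The normal equations are

$$\langle\hat h,h\rangle_n=-n^{-1}\sum_t(e_t+R_t)\bar h_t,\qquad h\in H_p .\tag{6.4}$$

**LEMMA 6.3.** *The operator norms of $\hat\Gamma$ and $\hat\Gamma^{-1}$ are $O_P(1)$, and $\hat\sigma_p^2=1+o_P(1)$. Further,*

$$\|\eta\|=O_P(\bar p^{1/2}),\qquad\eta_j=O_P\big(1+(\bar pw_j)^{1/2}\big)\quad(j\le d),\tag{6.5}$$

*and $\hat\Gamma_{jj}\eta_j=-\xi_j+O_P(\beta)+o_P(1)$ for narrow $j$. Uniformly in $\lambda$, for $\nu\le2$,*

$$|v^{(\nu)}|\le O_P(n^{-1/2})\,(\bar p+\delta^{-1/2})(p+\delta^{-1})^\nu .\tag{6.6}$$

PROOF. By Lemma 6.1, the entries of $\Omega$ with $\max(j,k)>d$ have Hilbert–Schmidt norm $O_P(\bar pn^{-1/2})$. The remaining entries are $o_P(1)$, apart from the narrow diagonal ones. The narrow rows of $\Gamma$ are diagonal up to $o(1)$. So, up to $o_P(1)$ in operator norm, $\hat\Gamma$ is the direct sum of its narrow diagonal entries and a principal submatrix of $\Gamma$. Lemma 6.2 gives the first assertion.

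Take $h=\hat h$ in (6.4). Since $E\|\xi\|^2\le C\bar p$, we obtain $\|\eta\|=O_P(\bar p^{1/2})$. The residuals are $e_t+R_t+\hat h_t$, so $\hat\sigma_p^2=1+o_P(1)$.

Let $M=\max_{j\le d}|\eta_j|/\{1+(\bar pw_j)^{1/2}\}$. For distinct $j,k\le d$, Lemma 6.1 and (F3) give $|\Omega_{kj}|\{1+(\bar pw_k)^{1/2}\}=o_P(1)$. Taking $h=g_j$ in (6.4) therefore yields

$$|\hat\Gamma_{jj}\eta_j+\xi_j|\le O_P(\beta)+Cw_j^{1/2}\|\eta\|+o_P(1)M+O_P(\bar p^{3/2}n^{-1/2}).$$

Hence $M=O_P(1)+o_P(1)M$. This proves (6.5) and the expansion for narrow $j$.

Finally, $v=\hat h+(b^*-b)/b$ and $\sum_{j>d}|\eta_j|=O_P(\bar p)$. So (6.6) follows from (6.2) and (6.5). □

We turn to the case $nw\to\infty$. By (F2), $\kappa=-(\log f)''(\theta)\asymp w^{-2}$ and $\delta(\theta)\asymp w$. Define the linear functional

$$\ell(h)=-\{h'(\theta)-h'(-\theta)\}/\kappa ,$$

which equals $-2\operatorname{Re}h'(\theta)/\kappa$ for real $h$. Let $\psi=\sum_{j\le p}u_jg_j$ be its representer, so that $\ell(h)=\langle h,\psi\rangle$ on $H_p$. It is real, and $\|\psi\|$ is nondecreasing in $p$. Put

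$$S_p=n^{-1/2}\sum_te_t\psi_t/\|\psi\|,\qquad\epsilon_n=(nw)^{-1}+\bar p^2/n .$$

**LEMMA 6.4.** *Let $nw\to\infty$.*

*(a) $\|\psi\|^2\asymp w+w^4p^3$, and $|u_j|\le C\|\psi\|\min\{1,(w_j/w)^{1/2}\}$.*

*(b) There is a variable $Y$, not depending on $p$, with $EY^2\le C\epsilon_n$ and*

$$|\langle h,\psi\rangle_n-\langle h,\psi\rangle|\le Y\|h\|\|\psi\|,\qquad h\in H_p .$$

*(c) $\sup_x|P(S_p\le x)-\Phi(x)|\le C\epsilon_n^{1/5}$.*

*(d) If $pw\to0$, then $\|\psi-\psi^0\|=o(w^{1/2})$ for a function $\psi^0$ that does not depend on $p$. If the peak is also isolated, then $\|\psi\|^2\sim w$.*

PROOF. (a) The upper bound on $\|\psi\|$ follows from (6.3). For the lower bound, first use $h=b^{-1}\sum_{k=1}^{p-d}q_kz^k$ with real $q_k$. Since $\theta$ stays away from $0$ and $\pi$, we have $\sum_{k\le p-d}k^2\sin^2(k\theta+x)\ge cp^3$ for all $x$ and all large $p$. The derivative of $1/b$ contributes a term of lower order. Hence $\|\psi\|^2\ge cw^4p^3$, which suffices unless $w$ is small.

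For small $w$, the root $\alpha_1$ is not real, and we use

$$h=\frac zb\Big(\frac\gamma{1-\alpha_1z}+\frac{\bar\gamma}{1-\bar\alpha_1z}\Big),\qquad|\gamma|=1 .$$

Here $\|h\|\le Cw^{-1/2}$. By (F2), a suitable $\gamma$ gives $|\operatorname{Re}h'(\theta)|\ge cw^{-2}-Cw^{-1}$. Thus $\|\psi\|^2\ge cw$.

For $j\le d$, (6.2) gives $|\ell(g_j)|\le Cw_j^{1/2}$, while Lemma 6.1 gives $\ell(g_j)=\Gamma_{jj}\bar u_j+O(w_j^{1/2}\|\psi\|)$. Together with $\|u\|\le C\|\psi\|$, this proves the bound on $u_j$.

(b) Take for $Y$ a constant multiple of

$$\sum_{j,k\le d}|\Omega_{kj}|(w_j/w)^{1/2}+\Big(\sum_{\max(j,k)>d}|\Omega_{kj}|^2\Big)^{1/2},$$

and apply (a) and Lemma 6.1.

(c) For martingale differences $\zeta_t$ of total variance 1, Heyde and Brown (1970) bound the Kolmogorov distance of their sum from $\Phi$ by

$$C\Big\{\sum E\zeta_t^4+E\Big(\sum E(\zeta_t^2\mid\text{past})-1\Big)^2\Big\}^{1/5}.$$

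For $S_p$ the first term is $O(1/n)$, because $E\psi_t^4\le C\|\psi\|^4$. The second is at most $EY^2$.

(d) Let $\mathcal J=\{j\le d:w_j<w^{1/2}\}$ and $\psi^0=\sum_{j\in\mathcal J}\overline{\ell(g_j)}\,g_j/\Gamma_{jj}$. By (6.2), $|\ell(g_j)|\le Cw^{1/2}$ for $j\in\mathcal J$, and

$$\sum_{j\le p,\ j\notin\mathcal J}|\ell(g_j)|^2\le Cw^2(w^{-1/2}+p)=o(w).$$

The rows of $\Gamma$ indexed by $\mathcal J$ are diagonal up to $O(w^{1/4})$. Hence $\langle h,\psi^0\rangle=\ell(h)+o(w^{1/2})\|h\|$ on $H_p$. This proves the first claim, and also that

$$\|\psi\|^2=\sum_{j\in\mathcal J}|\ell(g_j)|^2/\Gamma_{jj}+o(w).$$

Let the peak be isolated, and put $\omega=\arg\alpha_1$. The equation $(\log f)'(\theta)=0$ gives $\sin(\theta-\omega)/|e^{i\theta}-\alpha_1|^2=o(1/w)$. Therefore

$$\theta-\omega=o(w),\qquad\kappa\sim2w^{-2}.\tag{6.7}$$

It follows that $|g_1'(\theta)|^2\sim2w^{-3}|b(\theta)|^{-2}$ and $\Gamma_{11}\sim|b(\theta)|^{-2}$. So $\alpha_1$ contributes $w/2+o(w)$ to the sum. Its conjugate contributes the same amount through the point $-\theta$. All other terms are $o(w)$, by (6.2) and isolation. □

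**LEMMA 6.5.** *Let $nw\to\infty$ and $\tau_p=n^{-1/2}\|\psi\|$. Then*

$$(\hat\theta_p-\theta)/\tau_p=-(1+o_P(1))S_p+O_P(\beta)+o_P(1),\qquad\mathrm{se}_p/\tau_p=1+o_P(1),$$

*and $\hat\kappa=G''(\hat\theta_p)/G(\hat\theta_p)$ satisfies $\hat\kappa/\kappa=1+o_P(1)$.*

PROOF. The estimator maximizes $\log f-2\log|1+v|$ on $I$. There $\delta\ge\min(w,\Delta_n)$, so (6.6) gives $\sup_I|v|=o_P(1)$. By (F2), $\hat\theta_p-\theta=o_P(w)$. In particular, $\hat\theta_p$ is interior to $I$ with probability tending to one.

Since $\bar p^6/n\to0$ and $nw\to\infty$,

$$n^{-1/2}(\bar p+w^{-1/2})(1+\bar pw)^2\to0 .\tag{6.8}$$

Thus $w^\nu v^{(\nu)}=o_P(1)$ for $\nu\le2$, uniformly on $|\lambda-\theta|\le w/(2A)$. On this set $(\log|\phi|^2)'''=O(w^{-3})$, and $b''$ is uniformly Hölder continuous. So the second derivative of the criterion is $-\kappa(1+o_P(1))$ between $\theta$ and $\hat\theta_p$. This proves the claim about $\hat\kappa$, and gives

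$$\hat\theta_p-\theta=-(1+o_P(1))\,\frac2\kappa\operatorname{Re}\frac{v'(\theta)}{1+v(\theta)} .\tag{6.9}$$

Recall that $\tau_p\asymp n^{-1/2}w^2(p+w^{-1})^{3/2}$. By (6.6),

$$w^2|v(\theta)v'(\theta)|/\tau_p=O_P\big(\bar p^2n^{-1/2}+(nw)^{-1/2}\big)=o_P(1).$$

Also $w^2|v'(\theta)-\hat h'(\theta)|\le Cw^2p^{3/2-s}\le C\beta\tau_p$. It remains to expand $\ell(\hat h)=\langle\hat h,\psi\rangle$. We have

$$n^{1/2}\{\langle\hat h,\psi\rangle_n-\langle\hat h,\psi\rangle\}=\sum_{j,k}\eta_k\Omega_{kj}\bar u_j .$$

The terms with $\max(j,k)>d$ sum to $O_P(\bar p^{3/2}n^{-1/2})\|\psi\|$. By (6.5) and Lemmas 6.1 and 6.4(a), each other term is $O_P((nw)^{-1/2}+(\bar p/n)^{1/2})\|\psi\|$. Now (6.4) with $h=\psi$ gives $\ell(\hat h)/\tau_p=-S_p+O_P(\beta)+o_P(1)$, as required.

For the standard error, $G'(\hat\theta_p)=0$ implies

$$\hat\ell(h)=-2\hat\kappa^{-1}\operatorname{Re}\{h/(1+v)\}'(\hat\theta_p).$$

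By (6.6), (6.8) and (6.9), $|\hat\theta_p-\theta|(p+w^{-1})=o_P(1)$. Hence (6.3) gives $\hat\ell(h)=\ell(h)+o_P(\|\psi\|)\|h\|$, uniformly in real $h\in H_p$. By Lemma 6.4(b), $\ell(h)$ may be replaced here by $\langle h,\psi\rangle_n$. Since $\|h\|\le O_P(1)\|h\|_n$, the supremum in (6.1) is

$$\|\psi\|_n^2+o_P(\|\psi\|^2)=(1+o_P(1))\|\psi\|^2 .\qquad\square$$

When $nw$ is bounded, $v$ need not be small near the peak, and the logarithm cannot be expanded. We work with $\hat a$ itself.

**LEMMA 6.6.** *Let $nw\to\mu<\infty$ and $\tau=(w/n)^{1/2}$. With $y$ from Lemma 6.2 for $j=1$,*

$$\frac{\hat\theta_p-\theta}\tau=-\frac{(2/n)^{1/2}\sum e_t\operatorname{Im}y_t}{\|y\|_n^2}+O_P(\beta)+o_P(1),\qquad\frac{\mathrm{se}_p}\tau=\frac1{\|y\|_n}+o_P(1).$$

*Moreover $G(\hat\theta_p)/G''(\hat\theta_p)=O_P(\tau^2)$.*

PROOF. Here $w=O(\tau)$ and $\tau=O(1/n)$. The root $\alpha_1$ is not real and the peak is isolated, so the derivation of (6.7) applies. Put $\tilde a=a/(1-\alpha_1z)$. By (F3), $\tilde a^{(\nu)}/\tilde a=o(n^\nu)$ on $I$ for $\nu=1,2$.

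For $h=\sum\gamma_jg_j$ we can write

$$(1-\alpha_1z)h=\gamma_1(1-|\alpha_1|^2)^{1/2}z/b+(z-\bar\alpha_1)\tilde h,\qquad\tilde h=\sum_{j\ge2}\gamma_jg_j/\Lambda_1 .\tag{6.10}$$

The functions $g_j/\Lambda_1$, $j\ge2$, do not involve $\alpha_1$. On $I$ they satisfy (6.2) with $\Delta_n$ in place of $\delta$. Therefore, uniformly on $I$ and for $\nu\le2$,

$$\tilde h^{(\nu)}=o(n^{\nu+1/2})\|h\|\ \text{ for all }h\in H_p,\qquad\tilde h^{(\nu)}=o_P(n^\nu)\ \text{ for }h=\hat h .\tag{6.11}$$

The second bound is obtained in the same way as (6.6).

Let $F=\hat a/\tilde a=(1-\alpha_1z)(b^*/b+\hat h)$. We have $\eta_1=O_P(1)$, and $|z-\bar\alpha_1|=|1-\alpha_1z|$ on the circle. So, uniformly on $I$,

$$F=(1-\alpha_1z)(1+o_P(1))+O_P(\tau).$$

For large $M$, with probability close to one, all $\lambda\in I$ with $|\lambda-\theta|\ge M\tau$ therefore satisfy

$$|\hat a(\lambda)|\ge\tfrac12|a(\lambda)|\ge\tfrac12A^{-1/2}M\tau|\tilde a(\theta)|.$$

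The last step uses (F2), $|a(\theta)|\ge w|\tilde a(\theta)|$ and $\tau=o(\Delta_n)$. On the other hand, $|\hat a(\theta)|=O_P(\tau)|\tilde a(\theta)|$. Hence $\hat\theta_p-\theta=O_P(\tau)$.

At $\lambda=\theta+\tau x$, uniformly for bounded $x$, (6.7), (6.10) and (6.11) give

$$F/\tau=w/\tau+ix+2^{1/2}\chi\eta_1+o_P(1),\qquad F'=i+o_P(1),\qquad F''=o_P(n).$$

Also $\tilde a(\lambda)/\tilde a(\theta)\to1$. Thus $G(\lambda)/(\tau^2|\tilde a(\theta)|^2)$ is uniformly within $o_P(1)$ of a parabola in $x$ with leading coefficient 1 and vertex $-2^{1/2}\operatorname{Im}(\chi\eta_1)$. By Lemma 6.3,

$$\chi\eta_1\|y\|_n^2=-n^{-1/2}\sum e_t\bar y_t+O_P(\beta)+o_P(1).$$

This proves the first assertion.

At $\hat\theta_p$ we now have $\hat a/\tilde a=O_P(\tau)$, $\hat a'/\tilde a=i+o_P(1)$ and $\hat a''/\tilde a=o_P(n)$. So $G''=2|\tilde a|^2(1+o_P(1))$, which proves the last assertion.

For real $h$ with $\|h\|\le1$, (6.10) and (6.11) give, at $\hat\theta_p$,

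$$ah/\tilde a=(2w)^{1/2}\chi\gamma_1+o_P(w^{1/2}),\qquad(ah)'/\tilde a=o_P(n^{1/2}).$$

Since $\tau n^{1/2}=w^{1/2}$, it follows that $\hat\ell(h)=-(2w)^{1/2}\operatorname{Im}(\chi\gamma_1)+o_P(w^{1/2})$. The first row of $\hat\Gamma$ is diagonal up to $o_P(1)$, so $\chi\gamma_1\|y\|_n^2=\langle h,y\rangle_n+o_P(1)$. Therefore

$$\hat\ell(h)=(2w)^{1/2}\|y\|_n^{-2}\,n^{-1}\sum h_t\operatorname{Im}y_t+o_P(w^{1/2}).$$

The sequence $\operatorname{Im}y_t$ is itself generated by a real element of $H_p$. By Lemma 6.2, $n^{-1}\sum(\operatorname{Im}y_t)^2=\frac12\|y\|_n^2+o_P(1)$. The supremum in (6.1) is thus $w\|y\|_n^{-2}+o_P(w)$. □

PROOF OF THEOREM 2.1. Take $p_0=p$. Then $\beta$ is bounded in (i) and tends to zero in (ii). If $nw\to\infty$, apply Lemmas 6.4 and 6.5. Otherwise $V\sim w/n$, and Lemmas 6.2 and 6.6 apply. In (ii), both cases give the limit $\mathcal N(0,1)$. □

The lower bounds need a comparison of Gaussian laws that does not deteriorate as the roots approach the circle. Let $N=n+\bar p$, and let $\Sigma(f)$ be the $N\times N$ covariance matrix belonging to $f$.

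**LEMMA 6.7.** *For a bounded even real function $\varphi$, let $M(\varphi)=\Sigma(f)^{-1/2}\Sigma(\varphi f)\Sigma(f)^{-1/2}$. Uniformly under (F1),*

$$\|M(\varphi)\|_{\rm op}\le\|\varphi\|_\infty,\qquad\|M(\varphi)\|_{\rm HS}^2\le(1+o(1))\big(N\|\varphi\|^2+d\|\varphi\|_\infty^2\big).$$

PROOF. The matrix is unitarily equivalent to the compression to $H_N$ of multiplication by $\varphi$. This gives the first bound. It also gives $\|M(\varphi)\|_{\rm HS}^2\le(2\pi)^{-1}\int\varphi^2K$, where

$$K(\lambda)=\sup\{|h(\lambda)|^2:h\in H_N,\ \|h\|=1\}.$$

Replacing $b$ by its Taylor polynomial $b^*$ of degree $N-d$ changes $K$ by a uniform factor $1+o(1)$. After this replacement, the Takenaka–Malmquist basis for $\phi b^*$ expresses $K$ as a sum of $N$ Poisson kernels. Those belonging to $b^*$ sum to

$$N-d-2\operatorname{Re}\{z\,(db^*/dz)/b^*\}=N+O(1).$$

Each of the other $d$ kernels has mean 1. □

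PROOF OF THEOREM 3.1. The upper bound is Theorem 2.1(i). For the lower bound, first let $w\le1/4$. Take Gaussian innovations, $\phi$ as in (5.1), and $b\to1$ in $C^2$. By (5.1), $(|a|^2)''\asymp1$ on a fixed neighborhood of $\theta_0$, and

$$|a(\lambda)|^2-|a(\theta)|^2\ge c(\lambda-\theta)^2\ \text{ on }[0,\pi],\qquad|a(\theta)|^2\asymp w^2,\qquad|\theta-\theta_0|\asymp w^2\big|(|b|^2)'(\theta_0)\big| .$$

Since also $\theta_0-\omega=O(w^2)$, (F2) and (F3) hold for large $A$ and $n$. In particular, if $\omega=\pi/2$, $m\to\infty$ and $\varepsilon m^3\to0$, then

$$b=1+\varepsilon\sum_{m<k\le2m}\sin(k\pi/2)z^k\quad\text{gives}\quad|\theta-\pi/2|\asymp w^2\varepsilon m^2 .\tag{6.12}$$

We compare the model $\omega=\pi/2$, $b=1$ with two alternatives. Let $c_0>0$ be small.

The first alternative is (6.12) with $m=\lceil n^{1/(2s)}\rceil$ and $\varepsilon=c_0(nm)^{-1/2}$. It satisfies (F1), and its peak is displaced by order $c_0w^2n^{-(2s-3)/(4s)}$. For $\varphi=|b|^{-2}-1$ we have $\|\varphi\|_\infty\to0$. The Kullback–Leibler divergence is therefore at most $\|M(\varphi)\|_{\rm HS}^2\le Cc_0^2$.

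The second alternative is $b=1$, $\omega=\pi/2+c_0(w/n)^{1/2}$. Its peak is displaced by order $c_0(w/n)^{1/2}$. The variance and lag one correlation of this AR(2) process are

$$\frac{1+r^2}{(1-r^2)\{(1+r^2)^2-4r^2\cos^2\omega\}}\asymp\frac1w\qquad\text{and}\qquad\frac{2r\cos\omega}{1+r^2}.$$

So the first two observations contribute $o(1)$ to the divergence, uniformly in $w$. The others contribute $\frac12(N-2)(2r\cos\omega)^2EX_t^2\le Cc_0^2$.

For small $c_0$, both total variation distances are at most $1/2$. The two-point inequality, applied to the alternative with the larger displacement, proves the bound for $w\le1/4$.

If $w>1/4$, the models just constructed for width $1/4$ also belong to $\mathcal F_n(w)$ when $A$ is large. Indeed, one can take for $\phi$ the polynomial (5.1) with $r=1-w$ and $\omega=\pi/2$, and absorb the quotient of the two polynomials into $b$. □

PROOF OF THEOREM 3.2. For $\mu=\infty$, (3.2) follows from Lemmas 6.4(c), 6.4(d) and 6.5. For $\mu<\infty$, it follows from Lemmas 6.2 and 6.6.

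For the efficiency claim, put $\tau=(w/n)^{1/2}=o(w)$. Let $f_t$ be obtained by replacing $\omega=\arg\alpha_1$ by $\omega+t\tau$, with the corresponding change in the conjugate root. For bounded $t$, the function $\log(f_t/f)$ and its first two derivatives in $\lambda/w$ tend to zero uniformly. These models therefore satisfy (F1)–(F3) with a larger $A$ and with $\Delta_n/2$, so (3.2) holds for them too. By (6.7) and the implicit function theorem, their peaks are at $\theta+t\tau+o(\tau)$.

The score function in frequency is

$$S=\partial_\omega\log f=-4\sum_{k\ge1}(1-w)^k\sin k\omega\cos k\lambda,\qquad\|S\|^2\sim2/w .$$

With $\delta_1=\min|e^{\pm i\lambda}-\alpha_1|$, we have $|S|\le C/\delta_1$ and $f_t/f-1=t\tau S+O(\tau^2\delta_1^{-2})$. Put $M=M(\tau S)$. Lemma 6.7 gives

$$\|M\|_{\rm op}\to0,\qquad\tfrac12\|M\|_{\rm HS}^2\le1+o(1),\qquad\|M(f_t/f-1)-tM\|_{\rm HS}\to0 .$$

In terms of the whitened observation vector $x$, the log likelihood ratio is thus

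$$\tfrac12t(x^TMx-\operatorname{tr}M)-\tfrac14t^2\|M\|_{\rm HS}^2+o_P(1).$$

Along subsequences, the experiment is locally asymptotically normal with information at most 1. By the Hájek–Le Cam theorem [van der Vaart and Wellner (1996), Theorem 3.11.5], no estimator has local asymptotic minimax risk below that of $\mathcal N(0,1)$. □

PROOF OF THEOREM 4.1. Suppose first that $w<n^{-1/2}$. Lemmas 6.5 and 6.6 give $\hat w=O_P(n^{-1/2})$, so $\hat p=\bar p$ with probability tending to one. Since $\bar pw\to0$, all claims follow from Theorems 2.1 and 3.2.

Now let $w\ge n^{-1/2}$. Let $p_0$ be the smallest candidate not below $n^{1/(2s)}$. There are $O(\log n)$ candidates, and $\epsilon_n=O(n^{-1/2})$. By Lemma 6.4(c),

$$P\Big(\max_{p\ge p_0}|S_p|>2(\log\log n)^{1/2}\Big)\le C\log n\,\{(\log n)^{-2}+n^{-1/10}\}\to0 .$$

Since $\tau_p$ is nondecreasing, Lemma 6.5 shows that every candidate $p\ge p_0$ satisfies (4.1), with probability tending to one. Then $\hat p\le q=\max(p_0,\underline p)$, and

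$$|\hat\theta_{\hat p}-\theta|\le5(\log\log n)^{1/2}\mathrm{se}_q+|\hat\theta_q-\theta|=O_P\big((\log\log n)^{1/2}\tau_q\big).$$

By Lemma 6.5, $\hat w(\kappa/2)^{1/2}\to_P1$. So $\underline p\le C/w$ and $\tau_q\le C\rho_n(w)$, with probability tending to one. This proves (i).

Under the condition of (ii), the same convergence shows that $\underline p$ takes one of two nonrandom values, with probability tending to one. Both values satisfy $n^{1/(2s)}/p\to0$ and $pw\to0$. In particular $\underline p\ge p_0$, so $\hat p=\underline p$. By Lemma 6.4(d), the two values of $S_p$ differ by $o_P(1)$, and the ratio of the two values of $\tau_p$ tends to 1. Lemma 6.5 now reduces (ii) to the results for a nonrandom order. □

PROOF OF THEOREM 5.1. Use (6.12) with $w=1/4$, $m=\lceil n^{1/(2s+1)}\rceil$ and $\varepsilon=n^{-1/2}/\log n$. The model belongs to $\mathcal F_n(1/4)$ for large $n$, and

$$|\theta-\pi/2|\asymp m^2n^{-1/2}/\log n .\tag{6.13}$$

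Here $\alpha_j=0$ for $j>2$ and $b\to1$, so $\hat\Gamma$ differs from the identity by $o_P(1)$ in operator norm. Write $\phi(B)X_t=e_t+R_t$. Then $\sum R_t^2=O_P(m/\log^2n)$. For $p\ge2$,

$$n\hat\sigma_p^2=\sum(e_t+R_t)^2-Q_p,$$

where $Q_p$ is the squared length of the projection of $(e_t+R_t)$ on the first $p$ lags. Uniformly in $p$,

$$Q_p^{1/2}\le(1+o_P(1))\Big(\sum_{j\le p}|\xi_j|^2\Big)^{1/2}+\Big(\sum R_t^2\Big)^{1/2}.$$

For $j>2$, $\xi_j$ is a real Gaussian quadratic form. Its matrix has bounded Hilbert–Schmidt norm and operator norm $O(n^{-1/2})$. Hence $\operatorname{cov}(\xi_j^2,\xi_k^2)=2\Gamma_{jk}^2+O(1/n)$. So $\sum_{2<j\le p}\xi_j^2$ has mean at most $(1+o(1))p$ and variance $O(p)$.

Put $m'=\lceil m/\log n\rceil$. Apply Chebyshev's inequality along a geometric sequence of ratio $1.1$ starting at $m'$, and use monotonicity in between. With probability tending to one, $Q_p\le1.6p$ for all $m'\le p\le\bar p$. For these $p$,

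$$n\log(\hat\sigma_2^2/\hat\sigma_p^2)\le Q_p/\hat\sigma_p^2<2(p-2),$$

again with probability tending to one. Thus $\tilde p<m'$ and $Q_{\tilde p}\le1.6m'$.

The selected fit has $\hat a-\phi=ah$, with $h\in H_{m'}$ and $n\|h\|_n^2=Q_{\tilde p}$. By (6.3), $(\hat a-\phi)^{(\nu)}=O_P(m'^{\,\nu+1}n^{-1/2})=o_P(1)$ uniformly, for $\nu\le2$. Consequently

$$\hat\theta_{\tilde p}-\pi/2=O_P(m'^{\,2}n^{-1/2}),\qquad\mathrm{se}_{\tilde p}=O_P(m'^{\,3/2}n^{-1/2}),$$

the latter by (6.1) and (6.3). Both are of smaller order than (6.13). □
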